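# Convergence and divergence of the logarithmic penalty path in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the limit, as the parameter ε goes to zero, of the logarithmic penalty method for optimal control problems with bound constraints, assuming neither uniqueness nor a second order condition. In contrast with finite dimensional quadratic programming, the limit need not exist. We construct a convex linear quadratic problem with constant coefficients, affine in the control, whose central path does not converge, even weakly. The cause is chattering.

We then consider analytic, possibly nonconvex, control-affine problems whose cost is linear or diagonal convex quadratic in the control. Call an extremal simple if its junctions are finite in number, interior and transversal, and involve one control at a time. Near a simple extremal, the isolated zeros of the penalized shooting function lie on finitely many curves. These curves have no turning point, converge, and have complete asymptotic expansions in ε and log ε. If all optimal controls are simple and the dynamics has linear growth, the solution set of the penalized problem has a Hausdorff limit. It consists of optimal controls that spend the least time on the bounds.

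**Key-words:** Optimal control, logarithmic penalty, central path, shooting algorithms, chattering, quasianalytic functions

## 1 Introduction

We are interested in optimal control problems with bound constraints:

$$
\left\{\begin{array}{l}
\displaystyle \operatorname*{Min}_u\ F(u):=\int_0^T\Big[\ell_0(y)+\sum_{i=1}^m\big(\ell_i(y)u_i+\tfrac12N_iu_i^2\big)\Big]dt+\Phi(y(T)),\\[2mm]
\displaystyle \dot y=f_0(y)+\sum_{i=1}^m u_if_i(y),\quad y(0)=y_0\in\mathbb R^n,\qquad a_i\le u_i(t)\le b_i .
\end{array}\right.\tag{P}
$$

The bounds $a_i<b_i$ are finite, $N_i\ge0$, and the data are smooth. For $\varepsilon>0$, the penalized problem is

$$
\operatorname*{Min}_u\ F(u)+\varepsilon B(u),\qquad B(u):=-\sum_{i=1}^m\int_0^T\big[\log(u_i-a_i)+\log(b_i-u_i)\big]dt. \tag{$P_\varepsilon$}
$$

Set $z=(y,p)$, $\sigma_i(z)=\ell_i(y)+p^Tf_i(y)$ and $X_i=(\partial_p\sigma_i,-\partial_y\sigma_i)$, for $0\le i\le m$. The optimality system of $(P_\varepsilon)$ consists of

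$$
\dot z=X_0(z)+\sum_{i=1}^m u_iX_i(z),\qquad y(0)=y_0, \tag{1}
$$

$$
\sigma_i(z)+N_iu_i=\frac{\varepsilon}{u_i-a_i}-\frac{\varepsilon}{b_i-u_i},\qquad a_i<u_i<b_i, \tag{2}
$$

and the final condition $p(T)=\Phi'(y(T))$. If the $f_i$ have at most linear growth, then $(P_\varepsilon)$ has solutions and they satisfy this system. Indeed $F$ is differentiable and weakly lower semicontinuous (w.l.s.c.), while $B$ is a convex l.s.c. integral functional, whose subdifferential is computed pointwise.

Relation (2) determines $u$ as a smooth function of $z$. Integrating (1) from $p(0)=p_0$, we obtain the *shooting function*

$$
\Psi(p_0,\varepsilon):=p(T)-\Phi'(y(T)).
$$

Bonnans and Guilbaud [4] proposed to approximate (P) by computing zeros of $\Psi(\cdot,\varepsilon)$, which requires no knowledge of the arcs of the solution. They proved convergence for strongly convex linear quadratic problems, and for nonlinear problems having a unique solution with quadratic growth. The approach is also used for bang-bang problems, see Bertrand and Epenoy [2]. In practice one follows the zeros of $\Psi$ as $\varepsilon$ decreases, without knowing whether such hypotheses hold. It is therefore natural to ask whether this path always has an end point.

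In finite dimension the answer is well known. The central path converges for linear programs (Megiddo [17]), for analytic convex programs (Monteiro and Zhou [18]) and for semidefinite programs (Graña Drummond and Peterzil [12], Halická et al. [13]). The counterexamples of Gilbert et al. [11] have nonanalytic data.

In optimal control, the results known to us either assume uniqueness or coercivity, or give convergence of subsequences. See Weiser [22], Ulbrich and Ulbrich [21], Malisani [16], and, for a first order expansion in the strongly convex case, Alvarez et al. [1]. The finite dimensional arguments do not apply directly, since $\Psi$ is defined by a differential equation which is singular at $\varepsilon=0$.

We show that the answer is negative in general, and positive for analytic data when the junctions are simple. The positive result rests on the observation that the relation "slack × multiplier $=\varepsilon$" turns each junction into the passage near a resonant saddle. We can then use the quasianalyticity argument introduced by Ilyashenko [14] for limit cycles. Algebras related to ours appear in Mourtada [19] and Speissegger [20]. The o-minimality theorem of Kaiser et al. [15] concerns nonresonant saddles, and does not cover our case. Saddle passages were used to describe an unpenalized extremal flow by Caillau et al. [5].

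In section 2 we construct a convex linear quadratic problem whose central path has no limit. Section 3 describes the zeros of $\Psi$ near a simple extremal of an analytic problem, and proves convergence of the solution sets when all optimal controls are simple. Section 4 shows that the convergence may be as slow as $1/\log(1/\varepsilon)$, and removes the hypothesis on junctions for a class of linear problems. For nonlinear problems, tangential or simultaneous junctions are not covered.

## 2 Linear quadratic case

### 2.1 Problem statement and notations

Let $\mu\approx0.242$ be the root in $(0,1)$ of $\mu^4-3\mu^3-4\mu^2-3\mu+1$. Set $w(s)=(-1)^k$ for $\mu^{k+1}<s<\mu^k$, $k\in\mathbb Z$, and let $U_j$ be the $j$-fold integral of $w$ from $0$. The classical solution of Fuller's problem [10, 23] states that

$$
w=-\operatorname{sign}U_4\quad\text{a.e. on }(0,\infty). \tag{3}
$$

Take $T=1$, and consider the following problem, with ten states and five controls:

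$$
\left\{\begin{array}{l}
\displaystyle \operatorname{Min}\ \int_0^1\big(\tfrac12q^2+\tfrac12d^2+\eta_5\big)dt+\tfrac12h(1)^2,\\[2mm]
\ddot q=u_1+\eta_1,\qquad \dot\eta_1=u_2,\qquad \dot\eta_{j+1}=\eta_j\quad(1\le j\le4),\\[1mm]
\dot x=u_3,\qquad \dot d=u_2+u_4-x,\qquad \dot h=u_5-u_2,\\[1mm]
u_1\in[-1,1],\qquad u_2,\dots,u_5\in[0,1].
\end{array}\right.\tag{Q}
$$

Initially $q=U_2(1)$, $\dot q=-U_1(1)$, and the other states vanish. The problem is convex and $B$ is strictly convex, so the penalized problem has a unique solution $u^\varepsilon$.

In this section $s=1-t$, $I$ denotes integration in $t$ from $0$, and $\|\cdot\|$ is the norm of $L^2(0,1)$. Put

$$
\bar u_1=w(s),\qquad \bar q=U_2(s),\qquad \rho(s)=U_5(s)+s^5/120 .
$$

Then $q-\bar q=I^2(u_1-\bar u_1)+I^3u_2$. Integrating by parts, we get, with $\bar F=\frac12\|\bar q\|^2$,

$$
F(u)-\bar F=\int_0^1U_4(s)(u_1-\bar u_1)\,dt+\int_0^1\rho(s)u_2\,dt+\tfrac12\|q-\bar q\|^2+\tfrac12\|d\|^2+\tfrac12h(1)^2. \tag{4}
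$$

The function $\rho$ is the fivefold integral of $1+w\ge0$. Hence it is positive and increasing, and $\rho(\mu^2s)=\mu^{10}\rho(s)$. In particular $\rho(s)/s^5$ lies between two positive constants.

By (3), all terms on the right of (4) are nonnegative. The solutions of (Q) are therefore given by $u_1=\bar u_1$, $u_2=u_5=0$ and $u_4=x$, with $u_3$ arbitrary.

Define

$$
\kappa(\delta):=1-\frac1{\delta\rho(\delta)}\int_0^\delta\rho(s)\,ds\in(0,1).
$$

This continuous function satisfies $\kappa(\mu^2\delta)=\kappa(\delta)$. It is not constant: otherwise $\rho$ would be a multiple of a power of $s$, whereas its fifth derivative is discontinuous.

Finally let $\beta(v)=-\log v-\log(1-v)\ge0$, and

$$
\Gamma(v):=\int_0^1\big[\beta(v)+\beta(Iv)\big]dt .
$$

**Lemma 1** *For $\lambda\ge0$, the function $\Gamma(v)-\lambda\int_0^1v$ has a unique minimizer $v_\lambda$. The function $M(\lambda):=\int_0^1v_\lambda$ is continuous and strictly increasing, with values in $(0,1)$.*

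**Proof.** The function $\Gamma$ is strictly convex, w.l.s.c., and finite at $v=1/2$. This gives existence and uniqueness, with $0<v_\lambda<1$ a.e. By uniqueness, the convex function $\lambda\mapsto\max_v(\lambda\int v-\Gamma(v))$ is differentiable, with derivative $M$. So $M$ is continuous and nondecreasing.

If $M(\lambda)=M(\lambda')$, then $v_\lambda=v_{\lambda'}$. Let $\varphi$ be the indicator of a set of positive measure on which $t$, $v_\lambda$ and $1-v_\lambda$ are bounded away from $0$. Then $\Gamma$ has a two-sided derivative at $v_\lambda$ in the direction $\varphi$. It equals both $\lambda\int\varphi$ and $\lambda'\int\varphi$, whence $\lambda=\lambda'$. ■

### 2.2 Oscillation of the penalized solutions

Let us first describe the mechanism. The penalty pushes $u_5$ away from zero, and the mass of $u_5$ must be matched by that of $u_2$. The latter is cheap only near $t=1$, where its size is limited by $x(1)$. This creates a force of order $\varepsilon$ on $x(1)$, which inherits the oscillations of $\kappa$.

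By lemma 1, the set $\Lambda$ of all $\lambda>0$ such that $\lambda M(\lambda)$ is a value of $\kappa$ is an interval with nonempty interior.

**Theorem 1** *For each $\lambda\in\Lambda$ there is a sequence $\varepsilon_k\downarrow0$ along which $u_3^{\varepsilon}\rightharpoonup v_\lambda$ and $x^\varepsilon(1)\to M(\lambda)$. Consequently, as $\varepsilon\downarrow0$, the solution of the penalized problem associated with (Q) has no weak limit, and its final state has no limit.*

**Proof.** Write $M=M(\lambda)$ and choose $\delta_0$ with $\kappa(\delta_0)=\lambda M$. Set

$$
\delta=\delta_0\mu^{2k},\qquad \pi=\rho(\delta),\qquad\varepsilon=M\delta\pi,
$$

and let $k\to\infty$. Then $\pi$ has the exact order $\delta^5$, $\varepsilon$ has the exact order $\delta^6$, and

$$
\int_0^\delta(\pi-\rho)\,ds=\lambda\varepsilon,\qquad \frac M\varepsilon\int_0^\delta\rho\,ds=1-\lambda M. \tag{5}
$$

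*Step 1: decoupling.* For a convex problem, (2) implies the usual bound $2mT\varepsilon$ on the optimality gap of the penalized solution. Thus

$$
F(u^\varepsilon)-\bar F\le10\varepsilon. \tag{6}
$$

Let $E(u_1)=\int U_4(s)(u_1-\bar u_1)+\frac12\|I^2(u_1-\bar u_1)\|^2$. Denote by $e_\varepsilon$ the minimum of $E(u_1)/\varepsilon-\int\log(1-u_1^2)$, and by $\hat u_1$ the minimizer. The same bound gives $E(\hat u_1)\le2\varepsilon$.

Let $u$ be a control such that $\int\rho u_2=O(\varepsilon)$. By Minkowski's inequality,

$$
\|I^3u_2\|\le\int s^{5/2}u_2\le\delta^{7/2}+\delta^{-5/2}\int s^5u_2=O(\delta^{7/2}).
$$

If moreover one of $\|q-\bar q\|$ and $\|I^2(u_1-\bar u_1)\|$ is $O(\delta^3)$, their squares differ by $O(\delta^{13/2})=o(\varepsilon)$. The normalized cost $G(u):=(F(u)-\bar F)/\varepsilon+B(u)$ then satisfies

$$
\begin{aligned}
G(u)={}&\frac{E(u_1)}\varepsilon-\int\log(1-u_1^2)+\int\Big(\frac{\rho u_2}\varepsilon+\beta(u_2)\Big)\\
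&+\sum_{i=3}^5\int\beta(u_i)+\frac{\|d\|^2+h(1)^2}{2\varepsilon}+o(1).
\end{aligned}\tag{7}
$$

We shall compare $G$ with the constant

$$
c_\varepsilon:=e_\varepsilon+\int_0^1\Big(1+\log\frac\rho\varepsilon\Big)ds+1-\log(M\delta).
$$

Note that the part $s<\sqrt\delta$ of this integral is $o(1)$.

*Step 2: upper estimate.* Take $u_1=\hat u_1$ and $u_3=v_\lambda$, so that $x(1)=M\in(0,1)$. Take

$$
(u_2,u_4)=\begin{cases}((1-\delta)x,\ \delta x)& \text{if } s<\delta,\\ (\varepsilon,\ x)&\text{if }\delta<s<\sqrt\delta,\\ (\varepsilon/\rho,\ x)&\text{if }s>\sqrt\delta,\end{cases}
$$

and let $u_5$ be the constant $\int_0^1u_2$. For large $k$ this control is feasible, and (7) applies.

The integral of $u_2$ over $s>\delta$ is $O(\delta^4)$. Therefore $\|d\|_\infty=O(\delta^4)$, $h(1)=0$ and $u_5=M\delta(1+o(1))$. The interval $s<\sqrt\delta$ contributes $o(1)$ to $\int\beta(u_2)$ and to $\int\beta(u_4)$. By (5), it contributes $1-\lambda M+o(1)$ to $\int\rho u_2/\varepsilon$. Collecting the terms of (7), we obtain

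$$
G(u^\varepsilon)\le G(u)\le c_\varepsilon+\Gamma(v_\lambda)-\lambda M+o(1). \tag{8}
$$

*Step 3: lower estimate.* Now let $u=u^\varepsilon$. By (4) and (6), relation (7) applies again, and

$$
h(1)=O(\delta^3),\qquad\int_{s>\sqrt\delta}u_2=O(\delta^{7/2}),\qquad\|d\|^2=O(\delta^6).
$$

Since $|\dot d|\le2$, the last bound implies $\|d\|_\infty=O(\delta^2)$.

For any $\alpha>0$ we have $\beta(v)\ge1+\log\alpha-\alpha v$. Apply this to $u_2$ on $s>\sqrt\delta$ with $\alpha=\rho/\varepsilon$, and to $u_5$ with $\alpha=\pi/\varepsilon=1/(M\delta)$. As $\int u_5=\int_{s<\sqrt\delta}u_2+O(\delta^3)$, we get

$$
G(u^\varepsilon)\ge c_\varepsilon+\int\beta(u_3)+\int\beta(u_4)-\frac1\varepsilon\int_{s<\sqrt\delta}(\pi-\rho)u_2-o(1).
$$

The weight $\pi-\rho$ is negative for $s>\delta$, and monotone on $(0,\delta)$. Also $u_2=x+\dot d-u_4\le x(1)+\dot d$. Using (5) and an integration by parts,

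$$
\int_{s<\sqrt\delta}(\pi-\rho)u_2\le\lambda\varepsilon\,x(1)+2\pi\|d\|_\infty=\lambda\varepsilon\,x(1)+O(\delta^7).
$$

Comparing with (8), we arrive at

$$
\int\beta(u_3)+\int\beta(u_4)-\lambda x(1)\le\Gamma(v_\lambda)-\lambda M+o(1). \tag{9}
$$

*Step 4: conclusion.* Let $v$ be the weak limit of a subsequence of $u_3$. Then $x\to Iv$ uniformly, $u_2\to0$ in $L^1$, and $\dot d\rightharpoonup0$. Hence $u_4\rightharpoonup Iv$. By weak lower semicontinuity, (9) gives

$$
\Gamma(v)-\lambda\int v\le\Gamma(v_\lambda)-\lambda M,
$$

that is, $v=v_\lambda$. The last assertion follows since $M$ is strictly increasing. ■

**Remark 1** *The analytic center of the solution set of (Q) corresponds to $\lambda=0$, and is none of the above limits. The costate converges, since it depends only on $q$, $d$ and $h(1)$. So convergence of the shooting variable does not imply that of the trajectory.*

## 3 Analytic nonlinear problems

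### 3.1 Setting of the problem

We return to (P), with the following assumptions. The second one is needed only for statements on optimal solutions.

(A1) The functions $f_i$, $\ell_i$ and $\Phi$ are real analytic on $\mathbb R^n$.

(A2) The $f_i$ have at most linear growth.

An *extremal* is a solution $(\bar z,\bar u)$ of (1) such that $\bar p(T)=\Phi'(\bar y(T))$ and, for a.e. $t$, each $\bar u_i(t)$ minimizes $\sigma_i(\bar z(t))v+\frac12N_iv^2$ over $[a_i,b_i]$. A *junction of index $i$* is a time at which

$$
\sigma_i(\bar z(t))\in\{-N_ia_i,\,-N_ib_i\}.
$$

When $N_i=0$, this is a zero of the switching function. Since $D\sigma_i\cdot X_i=0$, the derivative

$$
\dot\sigma_i=D\sigma_i\cdot\Big(X_0+\sum_{j\ne0,i}u_jX_j\Big) \tag{10}
$$

does not involve $u_i$.

The extremal is *simple* if its junctions are finite in number and belong to $(0,T)$, each junction has only one index $i$, and $\dot\sigma_i\neq0$ there. This is a first order condition. It allows conjugate points of any multiplicity, as well as continua of extremals.

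Denote by $J(p_0,\varepsilon)$ the penalized cost of the solution of (1)-(2) with $p(0)=p_0$. Differentiating and using (1)-(2), we find

$$
\nabla_{p_0}J=-\big(\partial y(T)/\partial p_0\big)^T\Psi. \tag{11}
$$

### 3.2 A class of quasianalytic functions

Set $L=\log(1/\varepsilon)$. We let $L$ vary in the domains

$$
\Omega_R=\{L\in\mathbb C;\ \operatorname{Re}L>R+|\operatorname{Im}L|^{1/2}\},\qquad R\ge1,
$$

with $\varepsilon^\alpha=e^{-\alpha L}$. If $\alpha>0$, then $\varepsilon^\alpha L^\beta\to0$ as $L\to\infty$ in $\Omega_R$, for every $\beta$.

Let $D\subset\mathbb C^k$ be open. A holomorphic function $G(\zeta,L)$ on $D\times\Omega_R$ is *admissible* if there are integers $\nu\ge1$ and $j_0$ such that, for every $K$,

$$
G=\sum_{j=j_0}^Kc_j(\zeta,L)\,\varepsilon^{j/\nu}+o(\varepsilon^{K/\nu}),\qquad c_j=L^{k_j/\nu}h_j(\zeta,L^{-1/\nu}). \tag{12}
$$

Here $k_j\in\mathbb Z$, $h_j$ is holomorphic near $D\times\{0\}$, and the estimate holds as $L\to\infty$ in $\Omega_R$, locally uniformly in $\zeta$. We allow ourselves to shrink $D$ and to increase $R$ finitely many times.

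The coefficients $c_j$ are unique. Hence a holomorphic function is admissible as soon as it can be approximated to every order in $\varepsilon$ by admissible functions having the same $D$ and $\nu$.

We say that $G$ *has a limit*, denoted by $G(\zeta,\infty)$, if one can take $j_0=k_0=0$. It is *real* if it is real for real arguments. Let $\mathcal H$ be the set of germs, at $L=+\infty$, of real admissible functions of $L$ alone.

**Lemma 2** (i) *Admissibility is preserved by sums, products, derivatives in $\zeta$ and $L$, and contour integrals in a component of $\zeta$. If $G$ is admissible on $D$, and $H(\theta,L)$ is admissible and has a limit with values in $D$, then $G(H(\theta,L),L)$ is admissible.*

(ii) *If $D$ is connected and $G\not\equiv0$ is admissible, then $G=\varepsilon^\alpha L^\beta\tilde G$, where $\alpha,\beta\in\mathbb Q$, and $\tilde G$ is admissible and has a limit $\tilde G(\cdot,\infty)\not\equiv0$.*

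(iii) *$\mathcal H$ is a real closed field. Each of its elements is, for large $L$, monotone and of constant sign.*

**Proof.** (i) The first sentence follows from (12) and Cauchy's estimates. For the second one, take a common $\nu$ and write $H=H_0(\theta,L^{-1/\nu})+H_1$, with $H_0$ holomorphic and $H_1=O(\varepsilon^{1/(2\nu)})$. Truncate the expansion of $G$, and replace each $h_j(H,L^{-1/\nu})$ by its Taylor polynomial in $H_1$ at $H_0$. This gives admissible approximations of every order.

(ii) If some $c_j$ is nonzero, divide by the leading monomial of the first such term. Otherwise we use Ilyashenko's argument. Fix $\zeta$. The map $\xi\mapsto\xi+2\sqrt\xi+R+2$ sends the half plane $\operatorname{Re}\xi\ge0$ into $\Omega_R$, and increases real parts. Let $\varphi(\xi)$ be its composition with $G(\zeta,\cdot)$.

For every $K$, the function $\varphi(\xi)e^{K\xi}$ is bounded on the half plane. By the Phragmén-Lindelöf principle, it is bounded by the supremum of $|\varphi|$ on the imaginary axis, which does not depend on $K$. Hence $\varphi=0$, and $G\equiv0$.

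(iii) By (ii), a nonzero element of $\mathcal H$ equals $c\,\varepsilon^\alpha L^\beta(1+o(1))$ with $c\ne0$. It thus has an eventual sign, and is invertible by (i). Applying this to its derivative gives monotonicity.

The bounded elements form a convex valuation ring, with residue field $\mathbb R$ and value group $\mathbb Q^2$. This ring is henselian. Indeed, if a polynomial $P$ has bounded coefficients and its limit has a simple real root, the nearby root of $P$ is $\frac1{2\pi i}\oint xP'(x)/P(x)\,dx$, which belongs to $\mathcal H$ by (i). Finally, a henselian valued field with real closed residue field and divisible value group is real closed [8, section 4.3]. ■

The next result adapts Łojasiewicz's induction for semianalytic sets. It is available because, by lemma 2(ii), Weierstrass preparation never has to be performed in the singular variable $L$.

**Lemma 3** *Let $G_1,\dots,G_l$ be real and admissible near $0\in\mathbb C^k$, and let $W$ be a small neighbourhood of $0$ in $\mathbb R^k$. There exist an open neighbourhood $V\subset W$ of $0$, a number $L_0$, and finitely many curves $\gamma_j\in\mathcal H^k$ tending to $0$, with the following property. For all $\zeta\in V$ and real $L>L_0$, there is a path in $W$ from $\zeta$ to some $\gamma_j(L)$, along which each $G_i(\cdot,L)$ has a constant sign in $\{-,0,+\}$.*

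**Proof.** We use induction on $k$, the case $k=0$ being trivial. Discard the $G_i$ that vanish identically. By lemma 2(ii), we may assume that the others have nonzero limits. After a real linear change of variables, none of these limits vanishes identically on the $\zeta_k$ axis. Write $\zeta=(\zeta',\zeta_k)$.

Choose a small $r>0$ such that the functions $G_i(0,\cdot,\infty)$ have no zero in $0<|\zeta_k|\le r$. For small $\zeta'$ and large $L$, the $G_i$ have no zero in $r/2\le|\zeta_k|\le r$. The power sums of the zeros of $G_i(\zeta',\cdot,L)$ in the disc are

$$
\frac1{2\pi i}\oint_{|\zeta_k|=r}\zeta_k^j\,\frac{\partial_{\zeta_k}G_i}{G_i}\,d\zeta_k .
$$

They are admissible by lemma 2(i). Hence the monic polynomial $P_i(\zeta_k)$ having these zeros has real admissible coefficients. The nonleading ones have limits, which vanish at $\zeta'=0$. Denote by $c(\zeta',L)$ the vector of all of them.

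Fix a small neighbourhood $W'$ of $0$ with $W'\times(-r,r)\subset W$. On this set $G_i/P_i$ is continuous and does not vanish, so it suffices to deal with the $P_i$.

By [3, Theorem 2.3.1], the space of coefficient vectors has a finite semialgebraic partition with the following property. Over each piece, the real roots of the $P_i$ are continuous functions $\xi_1<\dots<\xi_e$, and the sign of each $P_i$ depends only on the position of $\zeta_k$ with respect to them. Membership in a piece is determined by the signs of finitely many polynomials $Q$. Apply the induction hypothesis to $W'$ and to the functions $Q(c(\zeta',L))$. We get a neighbourhood $V'$ and curves $\gamma'_j$. Set $V=V'\times(-r,r)$.

Along $\gamma'_j$, the entries of $c$ belong to $\mathcal H$ and tend to $0$. Since $\mathcal H$ is real closed, the same holds for the real roots $\xi_1,\dots,\xi_e$. Complete $\gamma'_j$ by taking as last coordinate, in turn, each root, each midpoint of consecutive roots, $\xi_1-\varepsilon$ and $\xi_e+\varepsilon$. If there is no root, take $0$. This defines finitely many curves.

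Given $\zeta\in V$, follow the path from $\zeta'$ to some $\gamma'_j(L)$. Along it, $c$ stays in one piece. If $\zeta_k$ is a root, lift the path by following this root. Otherwise follow a fixed convex combination of the two adjacent elements of the list $-r,\xi_1,\dots,\xi_e,r$, and end with a segment in the $\zeta_k$ direction. ■

### 3.3 The penalized shooting function

We first study one half of the passage near a saddle.

**Lemma 4** *Let $g(\zeta,x,\lambda)$ be holomorphic near $(\bar\zeta,0,0)\in\mathbb C^{k+2}$, with values in $\mathbb C^k$, and $g(\zeta,0,0)=0$. There is a neighbourhood $D$ of $\bar\zeta$ such that, for every small $c>0$, the transition maps of*

$$
x\,\frac{d\zeta}{dx}=g(\zeta,x,\varepsilon/x) \tag{13}
$$

*from $x=c$ to $x=\sqrt\varepsilon$, and from $x=\sqrt\varepsilon$ to $x=c$, are admissible on $D$ and have limits. As $\varepsilon\downarrow0$, the solutions on $[\sqrt\varepsilon,c]$ approach uniformly those of the regular equation $d\zeta/dx=g(\zeta,x,0)/x$.*

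**Proof.** Let $\phi(x,\theta)$ be the solution of the regular equation with $\phi(0,\theta)=\theta$. For $|x|<c_0$ and $\theta$ near $\bar\zeta$, it is holomorphic, and invertible with respect to $\theta$. Take $c<c_0$. The substitution $\zeta=\phi(x,\theta)$ changes (13) into

$$
x\,\frac{d\theta}{dx}=\lambda\,\tilde g(\theta,x,\lambda),\qquad\lambda=\varepsilon/x, \tag{14}
$$

with $\tilde g$ holomorphic. By lemma 2(i), it is enough to consider (14).

For $L\in\Omega_R$, integrate in the variable $\log x$, along the broken line joining $-L/2$, $-\operatorname{Re}L/2$ and $\log c$. Its length is $O(|L|)$, and on it $|x|\le c$ and $|\lambda|\le|\varepsilon|^{1/2}$. Put $r=|L||\varepsilon|^{1/2}$, which is small for large $R$.

Whichever end carries the initial value $\theta_0$, the Picard operator is a contraction of ratio $O(r)$, and $\theta-\theta_0=O(r)$. This proves the statements on limits. The final value is holomorphic in $(\theta_0,L)$, because small deformations of the line with fixed ends do not change it.

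Now replace $\tilde g$ by its Taylor polynomial of degree $K$ in $(\theta-\theta_0,\lambda)$, and perform $K$ Picard iterations from $\theta_0$. The result differs from the solution by $O(r^K)$. We claim that it is a finite sum of terms

$$
A(\theta_0,L)\,h(\theta_0,x)\,x^{-i}(\log x)^j, \tag{15}
$$

where $A$ is admissible with $\nu=2$, and $h$ is holomorphic for $|x|<c_0$, on a domain of $\theta_0$ independent of $K$.

Indeed, such sums form an algebra, which contains $\lambda$. Integrating the Taylor series of $h$ term by term, we see that they have primitives of the same form with respect to $dx/x$. Their values at $x=c$ and at $x=e^{-L/2}$ are admissible, which takes care of the integration constants. This proves the claim, and shows that the transition map has admissible approximations of every order. ■

**Proposition 1** *Assume (A1), and let $(\bar z,\bar u)$ be a simple extremal. Then $\Psi$ and $J$ extend to real admissible functions of $(p_0,L)$ near $\bar p(0)$. As $(p_0,\varepsilon)\to(\bar p(0),0)$, the solution $z$ of (1)-(2) tends to $\bar z$ uniformly, and $u$ tends to $\bar u$ in $L^2$.*

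**Proof.** Let $\zeta$ consist of $z$, the time $t$, the accumulated penalized cost, and the constant $\omega=\varepsilon L$. Its initial value is admissible and has a limit.

*Step 1: away from junctions.* Let $\sigma_i$ be close to a value other than $-N_ia_i$ and $-N_ib_i$. We claim that $u_i$, and its penalty terms multiplied by $\varepsilon$, are holomorphic functions of $(\sigma_i,\varepsilon,\omega)$ near $\varepsilon=\omega=0$.

If the limiting control is interior, then $N_i>0$, and the implicit function theorem applies to (2). If it equals $a_i$, put $u_i=a_i+\varepsilon/\lambda$. The same theorem gives $\lambda$ as a holomorphic function, equal to $\sigma_i+N_ia_i>0$ at $\varepsilon=0$. Moreover $-\varepsilon\log(u_i-a_i)=\omega+\varepsilon\log\lambda$. The case of $b_i$ is symmetric.

*Step 2: near a junction.* Consider a junction of index $i$, say with $\sigma_i=-N_ia_i$. Put $x=u_i-a_i$ and $\lambda=\varepsilon/x$. Relation (2) reads

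$$
\sigma_i=\lambda-N_i(a_i+x)-\frac{\varepsilon}{b_i-a_i-x}. \tag{16}
$$

For fixed $\varepsilon$, it gives

$$
x\,\frac{d\sigma_i}{dx}=-\chi(x,\lambda),\qquad \chi(x,\lambda):=\lambda+N_ix+\frac{x^2\lambda}{(b_i-a_i-x)^2}>0.
$$

Step 1 applies to the other controls. By (10), $\dot\sigma_i$ is then a nonvanishing holomorphic function of $(z,\varepsilon)$. We may therefore take $x$ as independent variable, with $x\,dt/dx=-\chi/\dot\sigma_i$.

The only nonholomorphic term in $\dot\zeta$ is the term $\varepsilon\log x$ of the cost. Append it to $\zeta$ as a new coordinate $\eta$, which satisfies $x\,d\eta/dx=x\lambda$. Its values at $x=c$ and $x=\varepsilon/c$ are holomorphic in $(\varepsilon,\omega)$. Replacing $\varepsilon$ by $x\lambda$ everywhere, we obtain an equation of the form (13). The condition $g(\zeta,0,0)=0$ holds since $\chi(0,0)=0$.

Fix a small $c$, and cut the interval $\varepsilon/c\le x\le c$ at $x=\sqrt\varepsilon$. Lemma 4 applies to one part, and also to the other after exchanging $x$ and $\lambda$. Thus the transition across this interval is admissible and has a limit.

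If $N_i>0$, call this interval the *layer* of the junction. If $N_i=0$, the layer comprises two more intervals. One is the similar interval near $b_i$. The other is $c\le x\le b_i-a_i-c$, where $d\zeta/dx$ is holomorphic in $\varepsilon$ and vanishes at $\varepsilon=0$. In both cases the limiting equations, on the axes $x=0$ and $\lambda=0$, are reparametrizations of the equations of the extremal.

*Step 3: composition.* By (16), each layer is bounded by two level sets of $\sigma_i$, with levels holomorphic in $\varepsilon$. At $\varepsilon=0$ these levels are different from the junction value, and within $O(c)$ of it. So, for small $c$, the extremal crosses them transversally, at points of the neighbourhood given by lemma 4.

By step 1 and the implicit function theorem, the transitions from $t=0$ to the first layer, between consecutive layers, and from the last layer to $t=T$, are holomorphic in $(\zeta,\varepsilon)$. Lemma 2(i) now shows that $\zeta(T)$ is admissible, and hence so are $\Psi$ and $J$.

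Uniform convergence of $z$ holds on each piece. By step 1, $u(t)\to\bar u(t)$ except at the junctions, and dominated convergence ends the proof. ■

### 3.4 Convergence results

We can now describe the zeros of the shooting function. No hypothesis is made on the second variation.

**Theorem 2** *Assume (A1), and let $(\bar z,\bar u)$ be a simple extremal. There exist an open neighbourhood $V$ of $\bar p(0)$, a number $\varepsilon_0>0$, and a finite (possibly empty) family of analytic curves $p^j:(0,\varepsilon_0)\to V$ with disjoint graphs, such that the following holds.*

(i) *We have $\Psi(p^j(\varepsilon),\varepsilon)=0$, and $p^j(\varepsilon)\to\bar p(0)$ as $\varepsilon\downarrow0$. The coordinates of $p^j$ are monotone and belong to $\mathcal H$. In particular*

$$
p^j(\varepsilon)\sim\sum_{k\ge0}c_k(L)\,\varepsilon^{k/\nu},
$$

*where the $c_k$ are convergent Laurent series in $L^{-1/\nu}$.*

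(ii) *For $\varepsilon<\varepsilon_0$, each zero of $\Psi(\cdot,\varepsilon)$ in $V$ is joined to some $p^j(\varepsilon)$ by a path of zeros, along which $J(\cdot,\varepsilon)$ is constant. In particular, each isolated zero in $V$ is one of the $p^j(\varepsilon)$.*

(iii) *Along each curve, either $\det D_{p_0}\Psi$ vanishes identically, or it never vanishes and is equivalent to $c\,\varepsilon^\alpha L^\beta$, with $c\ne0$ and $\alpha,\beta\in\mathbb Q$.*

(iv) *Let $(p(\tau),\varepsilon(\tau))$, $\tau\ge0$, be a continuous path such that $p(\tau)$ is an isolated zero of $\Psi(\cdot,\varepsilon(\tau))$, and $\varepsilon(\tau)\to0$ as $\tau\to\infty$. If $\bar p(0)$ is a cluster point of $p(\tau)$, then the path eventually lies on the graph of one $p^j$, and hence converges.*

**Proof.** By proposition 1, lemma 3 applies to the components of $\Psi$. Along each of the resulting curves, these components belong to $\mathcal H$. So, for small $\varepsilon$, either $\Psi$ vanishes identically on the curve, or it does not vanish at all. Keep the curves of the first kind, and remove repetitions. By lemma 2, for small $\varepsilon_0$ their graphs are disjoint, and (i) and (iii) hold.

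Lemma 3 provides the path in (ii). By (11), it consists of critical points of the analytic function $J(\cdot,\varepsilon)$. Its image by this function is an interval, which has measure zero by Sard's theorem. This proves (ii).

For (iv), choose $\tau_0$ such that $p(\tau_0)\in V$, and $\varepsilon(\tau)<\varepsilon_0$ for all $\tau\ge\tau_0$. At $\tau_0$ the path lies on some graph. The set of $\tau\ge\tau_0$ for which it lies on that graph is closed. It is also open, by (ii), because the graphs are disjoint and $V$ is open. It is therefore equal to $[\tau_0,\infty)$. ■

Denote by $S_\varepsilon$ the set of solutions of $(P_\varepsilon)$, and define the *saturation time* of a control by

$$
\operatorname{sat}(u):=\sum_{i=1}^m\operatorname{mes}\big\{t;\ u_i(t)\in\{a_i,b_i\}\big\}.
$$

**Theorem 3** *Assume (A1), (A2), and that each solution of (P) is a simple extremal. Then, as $\varepsilon\downarrow0$:*

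(i) *The value $\operatorname{val}(P_\varepsilon)$ defines an element of $\mathcal H$.*

(ii) *The set $S_\varepsilon$ converges, for the Hausdorff distance of $L^2$, to a nonempty set $S_0$ of solutions of (P). In particular, if $(P_\varepsilon)$ has a unique solution for small $\varepsilon$, then this solution converges strongly.*

(iii) *Each element of $S_0$ minimizes the saturation time among all solutions of (P).*

**Proof.** Let $\tilde u$ be any solution of (P), let $u^c$ be the center of the box, and set $v^\varepsilon=\tilde u+\varepsilon(u^c-\tilde u)$. The distance of $v^\varepsilon_i$ to its bounds is at least $\varepsilon(b_i-a_i)/2$. Using dominated convergence for the second relation, we have

$$
F(v^\varepsilon)=\operatorname{val}(P)+O(\varepsilon),\qquad B(v^\varepsilon)/L\to\operatorname{sat}(\tilde u). \tag{17}
$$

Let $u^k\in S_{\varepsilon_k}$, with $\varepsilon_k\to0$. A subsequence converges weakly, and the associated states and costates converge uniformly. As $B$ is bounded below and $F$ is w.l.s.c., (17) shows that the limit solves (P). It is therefore simple, and (2) gives convergence of the controls outside the junctions. Thus every such sequence has a strongly convergent subsequence. Let $S_0$ be the set of all limits obtained in this way.

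(i) The initial costates of the solutions of (P) form a compact set. Cover it by finitely many of the neighbourhoods given by theorem 2. For small $\varepsilon$, they contain the initial costates of all elements of $S_\varepsilon$. By theorem 2(ii), $\operatorname{val}(P_\varepsilon)$ is the minimum of finitely many functions $J(p^j(\varepsilon),\varepsilon)$. These belong to the ordered field $\mathcal H$, so the minimum is eventually equal to one of them.

(ii) Let $\bar u\in S_0$ be the limit of $u^k\in S_{\varepsilon_k}$, and apply theorem 2 at $\bar u$. For some $j$, the difference

$$
J(p^j(\varepsilon),\varepsilon)-\operatorname{val}(P_\varepsilon)
$$

vanishes at infinitely many $\varepsilon_k$. Being in $\mathcal H$, it vanishes for all small $\varepsilon$. Hence the control $u^\varepsilon$ associated with $p^j(\varepsilon)$ belongs to $S_\varepsilon$, and it tends to $\bar u$ by proposition 1. Every cluster point of $S_\varepsilon$ is thus a limit along the whole family. Together with the compactness proved above, this gives Hausdorff convergence.

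(iii) Keep the same $\bar u$ and $u^\varepsilon$. Let $t$ be a time, other than a junction, at which $\bar u_i$ is on a bound. By step 1 of the proof of proposition 1, the distance of $u^\varepsilon_i(t)$ to this bound has the exact order $\varepsilon$. Fatou's lemma yields

$$
\liminf B(u^\varepsilon)/L\ge\operatorname{sat}(\bar u).
$$

On the other hand $F(u^\varepsilon)\ge\operatorname{val}(P)$, so the optimality of $u^\varepsilon$ implies $B(u^\varepsilon)\le B(v^\varepsilon)+O(1)$. By (17), $\operatorname{sat}(\bar u)\le\operatorname{sat}(\tilde u)$. ■

**Remark 2** *Problem (Q) satisfies (A1) and (A2), and its penalized problems have unique solutions. So, by theorem 1, the hypothesis on junctions cannot be dropped from theorem 3(ii), even for convex problems.*

## 4 Some complements

### 4.1 A logarithmic rate of convergence

The leading coefficient $c_0(L)$ in theorem 2 need not be constant. Take $T=1$ and $\theta(x)=\frac12-x^2$, and minimize

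$$
\int_0^1\big(\tfrac12u_1^2+\tfrac12u_2^2+tu_2\big)dt-\theta(x)\int_0^1u_2\,dt+\tfrac16\theta(x)^3-\tfrac12x^2,\qquad x=\int_0^1u_1\,dt,
$$

with $u_1\in[-\frac14,\frac12]$ and $u_2\in[0,2]$. This is of the form (P), the states being $t$ and the integrals of the controls. The solutions are $u_1\equiv x$ and $u_2=(\theta(x)-t)_+$, for any $x\in[-\frac14,\frac12]$. The one with $x=0$ is simple.

In the penalized problem $u_1$ is constant, by Jensen's inequality. Let

$$
\psi(\sigma)=\min_v\big[\tfrac12v^2+\sigma v-\varepsilon\log v-\varepsilon\log(2-v)\big].
$$

After minimization in $u_2$, the cost is the penalty on $u_1$ plus $g(\theta(x))$, where $g(\theta)=\int_0^1\psi(t-\theta)\,dt+\theta^3/6$. Uniformly for $\theta\in[\frac14,\frac12]$,

$$
g'(\theta)=\psi(-\theta)-\psi(1-\theta)+\tfrac12\theta^2=-\varepsilon L+O(\varepsilon).
$$

The optimality condition in $x$ is therefore

$$
x\,(2L+O(1))=\frac1{x+1/4}-\frac1{1/2-x}.
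$$

For large $L$ it forces $x>0$, and then $x\sim1/L$. So $u_1^\varepsilon\sim1/\log(1/\varepsilon)$, although the data are polynomial and $N_1=N_2=1$.

### 4.2 Linear dynamics with a final cost

When the costate equation involves neither the state nor the control, the o-minimality argument of [12] can be adapted, and nothing is required of the junctions.

**Proposition 2** *Assume that $f_0$ and $\ell_0$ are affine, that $f_i$ and $\ell_i$ are constant for $i\ge1$, and that $\Phi$ is analytic. Then $S_\varepsilon$ has a Hausdorff limit in $L^2$ as $\varepsilon\downarrow0$.*

**Proof.** The initial costates of the solutions lie in a fixed box, to which we restrict $p_0$. The costate is analytic in $(t,p_0)$. By (2), the control is thus a globally subanalytic function of $(t,p_0,\varepsilon)$, for $0<\varepsilon<1$. The number of its intervals of monotonicity in $t$ is then uniformly bounded, so these controls form a relatively compact subset of $L^2$.

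By Cluckers and Miller [6], the algebra generated by globally subanalytic functions and their logarithms is stable under integration with parameters. Hence $y(T)$, $J$ and the moments $\int t^ku\,dt$ are definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [7].

Let $\bar u$ be a cluster point of $S_\varepsilon$. For each $K$, the function

$$
\varepsilon\mapsto\inf_{u\in S_\varepsilon}\sum_{k\le K}\Big|\int_0^Tt^k(u-\bar u)\,dt\Big|
$$

is definable, and so has a limit at $0$. This limit must be $0$. By compactness, $\operatorname{dist}(\bar u,S_\varepsilon)\to0$, and the result follows. ■

**Remark 3** *We do not know whether theorem 3(ii) holds for all analytic problems with all $N_i>0$. At a tangential junction the distances between neighbouring junction times become additional singular variables, and the proof of lemma 3 no longer applies.*
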